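# A Short Proof That Iterated Soft Wavelet Shrinkage Is Firm Shrinkage

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xu and Osher showed that Bregman iterative regularization of soft shrinkage in an orthonormal wavelet basis, started from zero with a fixed scale parameter, produces firm shrinkage. We give a simpler proof of their full theorem. Measured in units of the noisy coefficient, the dual variable is a counter that increases by one at each step until it reaches a cap. One induction, with no cases in its step, then gives both the primal and the dual iterates. The shrinkage formulas, the signs and the subgradient property are read off from the result.**

***Index Terms*— Bregman distance, firm shrinkage, iterative regularization method, soft shrinkage, wavelet denoising.**

## I. Introduction

Soft shrinkage of wavelet coefficients (cf. [1], [2]) is a standard way to remove noise from an image, but it also reduces the large coefficients that carry the signal. The iterative regularization method of [3] corrects losses of this kind by returning the residual to the data before denoising again.

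In [4, Theorem 1], Xu and Osher computed the iterates of this method for soft shrinkage and identified them with firm shrinkage (cf. [5]). Their proof uses one induction for the sign of the dual variable and a second, with three cases, for its value. Three further cases give the primal variable. Later, Chzhen, Hebiri and Salmon [6, Sec. 4.3.2] obtained firm shrinkage from Bregman iterations for the Lasso with orthogonal design, also by induction.

In this paper we measure the iterates in units of the noisy coefficient $f\ne0$. In these units the threshold $1/\lambda$ becomes $r=1/(\lambda|f|)$, and the dual update becomes
$$c\longmapsto\min\{c+1,\,r\}.$$
Starting from $0$, it reaches $\min\{k,r\}$ after $k$ steps. This replaces both inductions and the case analysis of [4].

The ingredients are known. For special data, Bregman iterates were already known to be multiples of the data: see the example of a disk in [3], and the theory of nonlinear singular vectors in [7], [8]. It is also standard that the residual of soft shrinkage is a truncation, and this is used for Bregman methods in, e.g., [9]. Our contribution is only to combine these facts into a proof of the theorem of [4] that never distinguishes the steps before, at and after the first nonzero iterate.

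We first recall the iteration, then state the theorem and two of its known consequences. The proof is in the appendix and uses only the definitions.

## II. Wavelet Shrinkage and Iterative Regularization

Let $\tilde f=\{\tilde f_{\mathbf j}\}\in\ell^2$ be the coefficients of a noisy image in a real orthonormal wavelet basis. We write $x_+=\max\{x,0\}$ and take $\operatorname{sign}(0)=0$. Three shrinkage operators will appear.

- Soft shrinkage (cf. [1]), with $\tau>0$:
$$\mathcal S_\tau(w)=\operatorname{sign}(w)\,(|w|-\tau)_+ . \tag{1}$$
- Hard shrinkage (cf. [1]): $\mathcal H_\tau(w)$ is $w$ if $|w|>\tau$, and $0$ otherwise.
- Firm shrinkage (cf. [5]), with $0<\tau_1<\tau_2$: $\mathcal F_{\tau_1,\tau_2}(w)$ is $w$ if $|w|>\tau_2$, and $\frac{\tau_2}{\tau_2-\tau_1}\mathcal S_{\tau_1}(w)$ otherwise.

Let $F(u)=|u|$, so that $\partial F(0)=[-1,1]$ and $\partial F(u)=\{\operatorname{sign}(u)\}$ for $u\neq0$. The regularization term and its Bregman distance are
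$$J(\tilde u)=\sum_{\mathbf j}F(\tilde u_{\mathbf j}),\qquad D_J^{\tilde p}(\tilde u,\tilde w)=J(\tilde u)-J(\tilde w)-\langle\tilde u-\tilde w,\tilde p\rangle .$$
For a fixed $\lambda>0$, the method of [3], [4] starts from $\tilde u^{(0)}=\tilde p^{(0)}=0$ and sets
$$\tilde u^{(k)}=\operatorname*{argmin}_{\tilde u}\Big\{D_J^{\tilde p^{(k-1)}}(\tilde u,\tilde u^{(k-1)})+\frac\lambda2\|\tilde f-\tilde u\|_2^2\Big\},$$
$$\tilde p^{(k)}=\tilde p^{(k-1)}+\lambda(\tilde f-\tilde u^{(k)}).$$

Put $\tilde v^{(k)}=\tilde p^{(k)}/\lambda$. Up to a constant, the objective is $J(\tilde u)+\frac\lambda2\|\tilde f+\tilde v^{(k-1)}-\tilde u\|_2^2$, which is minimized by applying $\mathcal S_{1/\lambda}$ to each coefficient of $\tilde f+\tilde v^{(k-1)}$ (cf. [2]). We therefore fix $\mathbf j$ and write $f,u^{(k)},v^{(k)}$ for $\tilde f_{\mathbf j},\tilde u^{(k)}_{\mathbf j},\tilde v^{(k)}_{\mathbf j}$. The iteration becomes
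$$u^{(k)}=\mathcal S_{1/\lambda}\big(f+v^{(k-1)}\big),\qquad v^{(k)}=f+v^{(k-1)}-u^{(k)},\qquad v^{(0)}=0. \tag{2}$$

## III. The Iterates in Closed Form

The following is [4, Theorem 1]. When $k=1$, we read $\frac1{(k-1)\lambda}$ as $+\infty$.

**Theorem 1.** *Let $f\in\mathbb R$ and $\lambda>0$. For every $k\ge1$, the iterates (2) have the following properties.*

*(1) The dual iterate is*
$$v^{(k)}=\begin{cases}\frac1\lambda\operatorname{sign}(f),&\text{if } |f|>\frac1{k\lambda},\\[2pt] kf,&\text{if } |f|\le\frac1{k\lambda},\end{cases} \tag{3}$$
*and $\operatorname{sign}(v^{(k)})=\operatorname{sign}(f)$.*

*(2) The primal iterate is*
$$u^{(k)}=\begin{cases}f,&\text{if } |f|>\frac1{(k-1)\lambda},\\[2pt] kf-\frac1\lambda\operatorname{sign}(f),&\text{if } \frac1{k\lambda}<|f|\le\frac1{(k-1)\lambda},\\[2pt] 0,&\text{if } |f|\le\frac1{k\lambda},\end{cases} \tag{4}$$
*and $\operatorname{sign}(u^{(k)})=\operatorname{sign}(f)$ whenever $u^{(k)}\ne0$.*

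*(3) The number $p^{(k)}=\lambda v^{(k)}$ belongs to $\partial F(u^{(k)})$.*

See the appendix for the proof.

For $k=1$, (4) is soft shrinkage. For $k\ge2$, it is firm shrinkage with $\tau_1=\frac1{k\lambda}$ and $\tau_2=\frac1{(k-1)\lambda}$, since then $\frac{\tau_2}{\tau_2-\tau_1}=k$. The next two consequences are also due to [4], and are included for completeness.

### A. Bregman distance

Suppose the clean image has coefficients $\tilde g\in\ell^1$, and put $\sigma=\|\tilde f-\tilde g\|_2$. By (4), $\tilde u^{(k)}$ has finite support. By part (3) of the theorem,
$$D_k:=D_J^{\tilde p^{(k)}}(\tilde g,\tilde u^{(k)})=J(\tilde g)-\langle\tilde g,\tilde p^{(k)}\rangle .$$
Each coefficient of the residual $\rho=\tilde f-\tilde u^{(k)}$ lies between $0$ and $\tilde f_{\mathbf j}$, so $\langle\tilde f,\rho\rangle\ge\|\rho\|_2^2$. The Cauchy–Schwarz inequality now gives
$$D_{k-1}-D_k=\lambda\langle\tilde g,\rho\rangle=\lambda\langle\tilde f,\rho\rangle-\lambda\langle\tilde f-\tilde g,\rho\rangle\ge\lambda\|\rho\|_2\big(\|\rho\|_2-\sigma\big).$$
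Thus $D_k<D_{k-1}$ whenever $\|\tilde f-\tilde u^{(k)}\|_2>\sigma$.

### B. Limiting case

Fix $t>0$ and perform $k$ steps with $\lambda=t/k$. If $|f|\le1/t$, then (4) gives $u^{(k)}=0$. If $|f|>1/t$, it gives $u^{(k)}=f$ as soon as $\frac{k}{(k-1)t}<|f|$. Hence, for each fixed coefficient, $u^{(k)}=\mathcal H_{1/t}(f)$ for all sufficiently large $k$.

## IV. Conclusion

In units of the noisy coefficient, iterated soft shrinkage counts up to the cap $1/(\lambda|f|)$. The capped count is the dual iterate, and the overflow at each step is the primal iterate. Firm shrinkage is the formula for this overflow.

## Appendix: The Proof of Theorem 1

If $f=0$, all iterates vanish and the theorem is clear. Otherwise put $r=1/(\lambda|f|)$, so that $rf=\frac1\lambda\operatorname{sign}(f)$. By (1), for every $c\ge0$,
$$\mathcal S_{1/\lambda}(cf)=(c-r)_+\,f,\qquad cf-\mathcal S_{1/\lambda}(cf)=\min\{c,r\}\,f. \tag{5}$$

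Suppose $v^{(k-1)}=\min\{k-1,r\}\,f$, as is true for $k=1$. Then $f+v^{(k-1)}=cf$ with $c=\min\{k,r+1\}$, so (2) and (5) give
$$v^{(k)}=\min\{k,r\}\,f,\qquad u^{(k)}=\big(\min\{k-r,\,1\}\big)_+\,f. \tag{6}$$
By induction, (6) holds for all $k\ge1$.

The formulas (6) are exactly (3) and (4), because $k>r$ means $|f|>\frac1{k\lambda}$ and $k-r>1$ means $|f|>\frac1{(k-1)\lambda}$. The first multiplier of $f$ in (6) is positive and the second is nonnegative, which gives the signs. Finally, $p^{(k)}=\min\{k/r,1\}\operatorname{sign}(f)$ lies in $[-1,1]$. If $u^{(k)}\ne0$, then $k>r$, so $p^{(k)}=\operatorname{sign}(f)=\operatorname{sign}(u^{(k)})$. Hence $p^{(k)}\in\partial F(u^{(k)})$. ∎

## References

[1] D. Donoho and I. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, pp. 425–455, 1994.

[2] A. Chambolle, R. DeVore, N.-Y. Lee, and B. Lucier, "Nonlinear wavelet image processing: Variational problems, compression, and noise removal through wavelet shrinkage," *IEEE Trans. Image Process.*, vol. 7, no. 3, pp. 319–335, 1998.

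[3] S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin, "An iterative regularization method for total variation-based image restoration," *Multiscale Model. Simul.*, vol. 4, pp. 460–489, 2005.

[4] J. Xu and S. Osher, "Iterative regularization and nonlinear inverse scale space applied to wavelet-based denoising," *IEEE Trans. Image Process.*, vol. 16, no. 2, pp. 534–544, 2007. Theorem numbering follows the preprint, UCLA CAM Report 06-11.

[5] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statist. Sinica*, vol. 7, no. 4, pp. 855–874, 1997.

[6] E. Chzhen, M. Hebiri, and J. Salmon, "On Lasso refitting strategies," *Bernoulli*, vol. 25, 2019. Section numbering follows arXiv:1707.05232.

[7] M. Benning and M. Burger, "Ground states and singular vectors of convex variational regularization methods," *Methods Appl. Anal.*, vol. 20, 2013. arXiv:1211.2057.

[8] M. Benning and M. Burger, "Modern regularization methods for inverse problems," *Acta Numerica*, vol. 27, pp. 1–111, 2018. arXiv:1801.09922.

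[9] R.-Q. Jia, H. Zhao, and W. Zhao, "Convergence analysis of the Bregman method for the variational model of image denoising," *Appl. Comput. Harmon. Anal.*, vol. 27, pp. 367–379, 2009.
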